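# Soft Committee Machines of Any Width with Strongly Correlated Hidden Units

Claude

*Autonomous unpublished manuscript*

## Exact Plateau Laws and the Reach of Natural Gradient Descent

**Abstract.** We determine how learning in a soft committee machine depends on the small separation $\kappa$ of the teacher weight vectors, for every number $K$ of hidden units, in the limit of a low learning rate. Gradient descent has a plateau of height $\kappa^4$ and length $\kappa^{-2}$. For $K\ge3$ it has a second plateau, of height $\kappa^6$ and length $\kappa^{-4}$. We find the limiting learning curve on both. For equally correlated teacher units, the error of natural gradient descent is of order $e^{-2t}$ at all times, uniformly in small $\kappa$. This success depends on the pattern of the correlations. For $K=3$ we find the exact threshold beyond which both methods are trapped in a local minimum with positive probability.

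## I. Introduction

The hidden units of a student network must separate before they can specialize, and gradient descent (GD) is slow to separate them [2]. Inoue, Park and Okada [1] asked how this delay depends on the angle $\kappa$ between the teacher units. They treated two units under a symmetric ansatz. Numerically, the GD plateau grew roughly as $\kappa^{-3}$, while natural gradient descent (NGD) [3] showed no plateau at any correlation. They supported this with a calculation of the velocity near the saddle.

Rattray and Saad [4] had found that the symmetric phase of NGD disappears at low learning rates, and Amari et al. [5] later analyzed an elementary singular network. Rigorous results for GD include global convergence for two ReLU units [6] and local convergence for wider networks [7]. Experiments show that similar teacher units make learning less reliable [8]. We know of no earlier proof of the dependence on the correlation, for either method, at arbitrary width.

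Here we follow both methods from a distant initial state to convergence, for every $K$, with no ansatz on the overlaps that decide specialization. The student matches the first, second and third moments of the teacher vectors in turn. Such a hierarchy is known for the likelihood landscapes of very noisy mixtures, where it can also create local optima [9, 10]. Our task is to control the dynamics through it, close to the singularity of the Fisher matrix. The two second-moment flows that appear are known: Oja's flow, whose closed form is used in [11], and the fixed-rank projected flow [12]. The test direction in Lemma 2 is the largest-entry pivot that Jin [13] used for fourth powers. Cubes have signs and need different estimates.

## II. Model

Teacher and student both have $K\ge2$ units with activation $g(x)=\mathrm{erf}(x/\sqrt2)$. The input is $\xi\sim\mathcal N(0,I_N)$, with $N\ge K+1$. Regard $\Phi(J_i)=g(J_i\cdot\xi)$ as an element of $L^2$, and put
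$$F(J)=\sum_i\Phi(J_i),\qquad r=F(J)-\sum_n\Phi(B_n),\qquad \epsilon=\tfrac12|r|^2 .$$
At a low learning rate, the rules of [1] become, after rescaling time,
$$\text{GD: }\ \dot J=-\nabla\epsilon,\qquad\quad \text{NGD: }\ \dot J=-G^{-1}\nabla\epsilon,\quad G=DF^*DF .$$
The NGD velocity is the minimizer $p$ of $|r+DF\,p|$, in any coordinates. The Fisher matrix $G$ is invertible if $J_i\ne\pm J_j$ for all $i\neq j$, because the Gaussians $g'(J_i\cdot\xi)$ then have distinct widths on a generic line.

Let $d=K-1$. Fix $e_1,\dots,e_K\in\mathbb R^d$ with $e_i\cdot e_j=\delta_{ij}-1/K$, so that $\sum e_i=0$ and $\sum e_ie_i^T=I$. Fix $T>0$, a unit vector $b$, and an injective linear map $V:\mathbb R^d\to b^\perp$. The teacher is
$$B_n=\sqrt{T-\kappa^2|v_n|^2}\;b+\kappa v_n,\qquad v_n=Ve_n .$$
Thus $V$ is the shape of the teacher cluster, and the angles in it are proportional to $\kappa$ to first order. The teacher is *equicorrelated* if $V^TV=I$, in which case $B_m\cdot B_n=T-\kappa^2$ for $m\ne n$. We write $\beta=\sqrt T$, $B=\beta b$ and $\Sigma=VV^T$. Convergence to the teacher is always meant up to a permutation of the units.

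A *balanced* initial state is
$$J_i(0)=y_0b+m_0z_0+s_0U_0e_i ,\qquad y_0,s_0>0,\quad m_0\ge0, \tag{1}$$
where the *frame* $(z_0,U_0)$ is a uniformly random orthonormal $K$-frame in $b^\perp$. The choice $s_0=1$, $y_0^2+m_0^2=1/K$ gives orthonormal students, as in [1]. All students have the same overlap with $b$, but the $d\times d$ overlap matrix $V^TU_0$ is random.

## III. Theory

### A. Order parameters and generalization error

Write $J_i=M+Ue_i$. Our order parameters are the mean $M$ and the moments
$$S=UU^T,\qquad \Theta(U)=\sum_i(Ue_i)^{\otimes3}.$$
Matrices and tensors carry the Frobenius norm.

Put $L=1+T$ and $w=J\sqrt{L/(1+|J|^2)}$. This change of variables fixes the teacher vectors. Its derivative at $B$ is the identity on $b^\perp$ and rescales $b$. The arcsine formula [2] reads
$$\langle\Phi(J),\Phi(J')\rangle=\psi(w\cdot w'),\qquad \psi(x)=\tfrac2\pi\arcsin(x/L).$$
Write $w=yb+z$ with $z\perp b$. Expanding in $z\cdot z'$, we may identify, isometrically,
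$$\Phi=\bigoplus_{j\ge0}\chi_j(y)\otimes z^{\otimes j},\qquad \langle\chi_j(y),\chi_j(y')\rangle=\psi^{(j)}(yy')/j! . \tag{2}$$
The Taylor coefficients of $\psi$ are nonnegative, and infinitely many are positive. Hence the $\chi_j$ exist as analytic $\ell^2$-valued maps, and for each $j$ the vectors $\chi_j(\beta),\chi_j'(\beta),\dots$ are linearly independent.

Let $\Pi$ project onto the orthogonal complement of the range of $D\Phi(B)$. For symmetric matrices $H$ define
$$\mathcal LH=\tfrac12D^2\Phi(B)^*\,\Pi\,D^2\Phi(B)[H].$$
By (2), $\mathcal L$ multiplies each of the blocks $b^\perp b^\perp$, $b\,b^\perp$ and $b\,b$ by a positive scalar. On the first block the scalar is
$$\gamma=\psi''(T)=\frac{2T}{\pi(1+2T)^{3/2}} .$$

Matching $S$ with $\kappa^2\Sigma$ determines $U=\kappa VO$ only up to $O\in O(d)$. The error that remains will be $\kappa^6\mathcal E(O)$, where
$$\mathcal E(O)=\frac{\psi'''(T)}{12}\,|\Theta(VO)-\Theta(V)|^2 .$$
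Call $O$ a *permutation* if it permutes the $e_i$. Call $V$ *benign* if the Hessian of $\mathcal E$ has a negative eigenvalue at every critical point other than a permutation.

### B. Dynamics for coinciding teacher units

At $\kappa=0$, symmetry shows that both flows preserve the form $w_i=yb+mz_0+sU_0e_i$.

**Lemma 1.** *Let $\kappa=0$ and start from (1).*

(a) *GD converges to $(B,\dots,B)$. This also holds if $y_0=0$.*

(b) *NGD exists for all $t$. Moreover $m=O(e^{-t})$, $e^t(y-\beta)$ converges, and $e^{t/2}s\to s_\infty>0$.*

*Proof.* Put $x=y^2+m^2$, $u=s^2$, $p=x+(1-1/K)u<L$ and $q=x-u/K$. Then $|q|\le p$ and
$$\epsilon=\tfrac12\Psi-K^2\psi(\beta y)+\epsilon_*,\qquad \Psi(x,u)=K\psi(p)+K(K-1)\psi(q),$$
with $\epsilon_*$ constant. We have $\Psi_x\asymp\psi'(p)$ and $\Psi_u=(K-1)(\psi'(p)-\psi'(q))$. The latter is nonnegative, and positive when $x,u>0$. Also $\psi'(\beta y)$ is bounded, and $y\psi'(y^2)-\beta\psi'(\beta y)$ has the sign of $y-\beta$.

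(a) At a critical point, $y\Psi_x=K^2\beta\psi'(\beta y)$ and $m\Psi_x=s\Psi_u=0$. These give $y>0$, then $m=s=0$, then $y=\beta$. So it suffices to show that the trajectory is bounded.

If it is not, there are times with $p\to L$ at which $|J_i|$ increases, that is,
$$x\Psi_x+u\Psi_u<K^2\beta y\psi'(\beta y).$$
At these times $y>0$ and $x\to0$. The left side is at least $\Psi$, by positivity of the Taylor coefficients. The right side is eventually at most $2K^2\psi(\beta y)$. So $\epsilon<\epsilon_*$ at some time. From then on $K^2\psi(\beta y)\ge\epsilon_*-\epsilon$ bounds $y$ away from zero, which contradicts $x\to0$.

(b) For a symmetric matrix $P$, let
$$\Xi(w,w')=\sum_{ij}\psi'(w_i\cdot w_j')\,w_i^TPw'_j=\langle F(w'),DF(w)[Pw]\rangle .$$
This is symmetric in $w$ and $w'$. Since $\dot F+r$ is orthogonal to $DF[Pw]$, we get $\frac d{dt}\Xi(w,w)=2\Xi(w,B)-2\Xi(w,w)$. Projecting onto $b$, $z_0$ and the range of $U_0$ in turn gives
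$$\tfrac d{dt}(y^2\Psi_x)=-2y^2\Psi_x+2K^2\beta y\psi'(\beta y),\qquad m^2\Psi_x\propto e^{-2t},\qquad u\Psi_u\propto e^{-2t}. \tag{3}$$
Hence $y$ stays positive, and both $x\Psi_x$ and $u\Psi_u/(x\Psi_x)$ are bounded.

Suppose that $p\to L$ along a sequence. Then $x\to0$, $u\ge c$ and $|q|\le p-2x$. Using $\psi'(p)\propto(L^2-p^2)^{-1/2}$,
$$\frac{u\Psi_u}{x\Psi_x}\ge\frac cx\Big(1-\frac{\psi'(q)}{\psi'(p)}\Big)\ge c'\min\Big(\frac1x,\frac1{L-p}\Big)\to\infty ,$$
a contradiction. Thus $\Psi_x\asymp1$.

Now $j=y\sqrt{\Psi_x}$ obeys $\frac{dj}{dt}=-j+K^2\beta\psi'(\beta y)/\sqrt{\Psi_x}$, so $y\ge c$ and $\Psi_u\asymp u$. By (3), $u\asymp e^{-t}$ and $m=O(e^{-t})$. In particular the solution is global.

Finally $\Psi_x=K^2\psi'(y^2)+O(e^{-2t})$, because the term linear in $u$ cancels. Up to $O(e^{-2t})$, the equation for $j$ is therefore scalar. Its only zero is at $y=\beta$, is globally attracting, and has slope $-1$. So $e^t(y-\beta)$ converges. Since $\Psi_u/u\to(K-1)\psi''(T)$, (3) gives the limit of $e^{t/2}s$. ∎

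We use two standard facts.

- **Łojasiewicz's theorem** [14]. Let $\Lambda$ be analytic. A bounded curve converges if it satisfies $-\dot\Lambda\ge c|\nabla\Lambda||\dot x|$ and is at rest whenever $\dot\Lambda=0$.
- **The center-stable manifold theorem** [15]. The forward orbits that stay near an equilibrium lie on a $C^1$ manifold tangent to its center-stable subspace. Consequently, only a null set of orbits converges to equilibria that have a positive eigenvalue.

## IV. Results

In Theorems 1 and 2 the initial state is (1), and everything except $\kappa$ is fixed.

**Theorem 1 (GD).** *For every $K$, every $V$ and almost every frame, the following hold as $\kappa\to0$.*

(a) *Let $Y(\tau)=e^{\gamma\Sigma\tau}U_0$. For every $\tau>0$,*
$$\kappa^{-4}\epsilon(\tau/\kappa^2)\to\frac\gamma4|S(\tau)-\Sigma|^2,\qquad S(\tau)=Y\Big(2\gamma\int_0^\tau Y^TY\Big)^{-1}Y^T. \tag{4}$$
*This limit is positive and tends to zero as $\tau\to\infty$.*

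(b) *If $K\ge3$, then for every $\sigma>0$,*
$$\kappa^{-6}\epsilon(\sigma/\kappa^4)\to\mathcal E(O(\sigma))>0 .$$
*Here $O(\sigma)$ is the gradient flow of $\mathcal E$ in the metric $|V\,dO|^2$, and $O(0)$ is Haar distributed.*

(c) *If $V$ is benign, the student converges to the teacher for all sufficiently small $\kappa$.*

**Theorem 2 (NGD).** *Let the teacher be equicorrelated, with any $K\ge2$. For almost every frame there are $\kappa_0$ and $C$ such that, for all $0<\kappa\le\kappa_0$, NGD exists for all time, converges to the teacher, and satisfies*
$$\epsilon(0)\,e^{-2t}\le\epsilon(t)\le C\,e^{-2t}\qquad(t\ge0).$$

For two units the limiting GD exponent is therefore $2$. The fitted value $3$ in [1] came from a threshold on the decay rate that was not scaled with $\kappa$. For $K\ge3$ equicorrelated units, reaching the error $\theta\kappa^6$ with $\theta$ small takes GD a time of order $\kappa^{-4}$, and takes NGD a time $3\ln(1/\kappa)+O(1)$. A permutation-symmetric ansatz misses this time scale because it freezes $O$.

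The last theorem concerns the shape. For $K=3$, use principal axes to write
$$v_n=\sqrt{2/3}\,\big(\sqrt{\lambda_1}\cos\theta_n,\ \sqrt{\lambda_2}\sin\theta_n\big),\qquad\theta_n=(\phi+2\pi n)/3,\quad\lambda_1\ge\lambda_2 .$$
Put $A_1=\lambda_1^3+3\lambda_1\lambda_2^2$, $A_2=\lambda_2^3+3\lambda_1^2\lambda_2$ and
$$\mathcal D=|A_1\cos\phi|^{2/3}+|A_2\sin\phi|^{2/3}-(\lambda_1-\lambda_2)^2 .$$

**Theorem 3 (shape).**

(a) *Equicorrelated teachers are benign for every $K$. For $K=3$, every teacher with $\mathcal D>0$ is benign.*

(b) *Let $V$ be benign, and let the $J_i(0)\sim\mathcal N(0,I/N)$ be independent. For $0<\kappa\le\kappa_0$, GD converges to the teacher with probability at least $1-Ce^{-cN}$. The constants do not depend on $N$.*

(c) *Let $K=3$ and $\mathcal D<0$, and start from (1). Both GD and NGD converge to a local minimum with $\epsilon>0$, with a probability that stays bounded away from zero as $\kappa\to0$.*

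For an isosceles triangle with $\cos\phi=0$, the condition $\mathcal D<0$ reads $A_1>2A_2$. This means an apex angle above about $107.2^\circ$. The failure probability of GD then tends to $\pi^{-1}\arccos\frac{A_2}{A_1-A_2}$.

## V. Saddle

### A. Critical points of the third-moment error

Letters introduced in this subsection are local to it.

**Lemma 2.** *Let $f(A)=\sum A_{ij}^3$ on the group $\{A\in O(K):A\mathbf 1=\mathbf 1\}$. Its global maxima are the permutation matrices, and they are nondegenerate. At every other critical point the Hessian has a positive direction.*

*Proof.* Clearly $f\le K$, with equality exactly at the permutation matrices. Let $P_{ij}=A_{ij}^2$ and $C=PA^T$. Then $C\mathbf 1=C^T\mathbf 1=\mathbf 1$ and $\|C\|_{\rm op}\le1$. Along $e^{tX}A$ with $X$ skew, $f'=3\langle C,X\rangle$ and $f''=3\mathcal H(X)$, where
$$\mathcal H(X)=2\sum A_{ij}(XA)_{ij}^2-\mathrm{tr}(X^TXC).$$
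So $A$ is critical exactly when $C=C^T$. At a permutation, $\mathcal H(X)=-|X|^2$.

*Removing the constraint.* Write any skew $X$ as $X_0+\mathbf 1u^T-u\mathbf 1^T$, with $X_0\mathbf 1=0$ and $u\perp\mathbf 1$. The part containing $u$ contributes $(A^Tu)_j-u_i$ to $(XA)_{ij}$. For every skew $X'$, the array $A_{ij}(X'A)_{ij}$ has zero row and column sums. It follows that
$$\mathcal H(X)=\mathcal H(X_0)-K(|u|^2+u^TCu)\le\mathcal H(X_0).$$
It is therefore enough to find any skew $X$ with $\mathcal H(X)>0$.

*The pivot.* Let $A$ be critical and not a permutation. Let $a=A_{ij}\in(0,1)$ be its largest entry below $1$. Let $x$ and $y$ be row $i$ and column $j$ with this entry deleted, and let $A'$ be the complementary submatrix. Then
$$|x|^2=|y|^2=\rho^2:=1-a^2,\qquad A'x=-ay,\qquad A'^Ty=-ax .$$
Take the skew matrix $X_{kl}=\delta_{ki}A_{lj}-A_{kj}\delta_{li}$. With entrywise powers,
$$\mathcal H(X)=2a\rho^4-(1-2a^2)\Big(\sum x_l^3+\sum y_k^3\Big)+2(y^2)^TA'x^2 .$$

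Let $\mu_x$ and $\nu_x$ be the mean and variance of $x_l$ under the weights $x_l^2/\rho^2$, and put $\delta_x=a-\mu_x$. Do the same for $y$. The vector $x^2-\mu_xx$ is orthogonal to $x$ and has squared norm $\rho^2\nu_x$. Hence
$$(y^2)^TA'x^2\ge-a\rho^2\mu_x\mu_y-\tfrac12\rho^2(\nu_x+\nu_y).$$
Substituting,
$$\mathcal H(X)/\rho^2\ge\delta_x+\delta_y-2a\delta_x\delta_y-\nu_x-\nu_y\ge h_x+h_y,\qquad h=\delta-a\delta^2-\nu .$$

We need two inequalities. First, write $\nu$ as half the mean of $(x_l-x_m)^2$ over independent indices. This square is at most $2\rho^2$, and it vanishes for $l=m$. Therefore $\nu\le\rho^2-(\mu^2+\nu)$, that is,
$$2\nu\le\rho^2-\mu^2. \tag{5}$$
Second, criticality gives $P=AP^TA$, whose $(i,j)$ entry is
$$a^2=a^4+a\sum x_l^3+a\sum y_k^3+\sum y_kP_{kl}x_l .$$
The last sum is at most $\frac12\sum x_l^2(1-x_l^2)+\frac12\sum y_k^2(1-y_k^2)$. Rearranging gives
$$\omega_x+\omega_y\le0,\qquad\omega=\delta^2+\nu-1. \tag{6}$$

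*Case $a^2\ge\frac12$.* Put $\lambda=(2a^2-1)/(2a)\in[0,\frac12)$. By (5),
$$h+\lambda\omega=\frac{\rho^2-\mu^2}{2a}-(1-\lambda)\nu\ge\frac{1-a}{2a}(\rho^2-\mu^2).$$
This is positive, since $\mu^2=\rho^2$ would make the row or column sum $a\pm\rho\ne1$. Now (6) gives $h_x+h_y>0$.

*Case $a^2<\frac12$.* We show that $h_x>0$; the same proof applies to $h_y$. We have $\delta>0$, since otherwise all nonzero entries of the row equal $a$, which forces $a=1$. Let $n=\max(0,-\min x_l)$. The entries lie in $[-n,a]$, so $\nu\le\delta(\mu+n)$. Thus
$$h\ge\delta\,[(1-a)(1+\delta)-n],\qquad\text{and also}\qquad\delta\rho^2\ge n^2(a+n). \tag{7}$$
If $a\le2/3$, the second inequality shows that $(1+a)$ times the bracket is at least
$$1-a^2-n(1-n)(1+a+n)\ge\tfrac59-\tfrac{400}{729}>0 .$$

Suppose that $a>2/3$ and the bracket is not positive. Then $a+n\ge1$, and (7) gives $\delta/(1+\delta)^2\ge(1-a)/(1+a)>1/6$. Hence $1/5<\delta\le a+\rho$. By (5),
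$$h\ge\delta-a\delta^2-\tfrac12\big(\rho^2-(a-\delta)^2\big).$$
The right side is concave in $\delta$. It equals $a^2-(6a+7)/25>0$ at $\delta=1/5$, and $\rho(\rho^2-a^2)>0$ at $\delta=a+\rho$. So $h>0$. ∎

*Proof of Theorem 3(a).* The formula $A_{ij}=e_i\cdot Oe_j+1/K$ identifies $O(d)$ with the group in Lemma 2, and $|\Theta(O)-\Theta(I)|^2=2K-2f(A)$. This proves the equicorrelated case. Since $V^{\otimes3}$ is injective, it also shows two facts for every $V$: the zeros of $\mathcal E$ are the permutations and are nondegenerate, and $O\mapsto\Theta(VO)$ is an immersion.

For $K=3$, the cubic form of $\Theta(VO)$ is a fixed multiple of $\cos\vartheta\,\mathrm{Re}\,Z^3+\sin\vartheta\,\mathrm{Im}\,Z^3$, where $Z=\sqrt{\lambda_1}x_1+i\sqrt{\lambda_2}x_2$. The angle $\vartheta$ is uniform when $O$ is Haar distributed. The two tensors are orthogonal, with squared norms $A_1$ and $A_2$. Hence
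$$\mathcal E\propto A_1(\cos\vartheta-\cos\phi)^2+A_2(\sin\vartheta-\sin\phi)^2 .$$
This is the squared distance from a fixed point to a point moving on an ellipse. Classically, it has two critical points if the fixed point is outside the evolute and four if it is inside, all nondegenerate. Because $A_1-A_2=(\lambda_1-\lambda_2)^3$, these cases are $\mathcal D>0$ and $\mathcal D<0$. The first is benign, and the second has a nondegenerate local minimum with $\mathcal E>0$. ∎

For $\phi=\pi/2$, the basin of that minimum is $\sin\vartheta<-A_2/(A_1-A_2)$. Together with the next subsection, this gives the failure probability stated in Sec. IV.

### B. Gradient descent

**Equation near the saddle.** At $\kappa=0$, Taylor expansion and (2) give $|r|\ge c(|M-B|+|U|^2)$ near $(B,\dots,B)$. So this point is an isolated zero of $\epsilon$. For small $\kappa$, a trajectory that comes close enough to it at a time $t_0$ stays in any prescribed neighborhood afterward. By Lemma 1 this happens, with $t_0$ independent of $\kappa$.

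Put $h(\cdot)=\langle r,\Phi(\cdot)\rangle$, so that $\dot J_i=-\nabla h(J_i)$. Let $\omega=\nabla h(M)$ and $\delta=|U|+\kappa$. From $r=K\Phi(M)-K\Phi(B)+O(\delta^2)$ we get
$$|M-B|+|r|\le C(|\omega|+\delta^2),\qquad\dot M=-\omega+O(|r||U|^2),\qquad\dot U=O(|r||U|). \tag{8}$$
Differentiating $\omega=D\Phi(M)^*r$ gives
$$\dot\omega=-K\,D\Phi^*D\Phi\,\omega+O\big((|\omega|+\delta^2)^2\big).$$
Since $\dot\delta/\delta=O(|r|)$ is small, $|\omega|\le C(\delta^4+e^{-ct})$. With $H=S-\kappa^2\Sigma$ and $\varrho=\delta^3+e^{-ct}$, Taylor expansion now yields
$$r=\tfrac12\Pi D^2\Phi(B)[H]+O(\varrho),\quad\nabla^2h(J_i)=\mathcal LH+O(\varrho),\quad\dot U=-(\mathcal LH)U+O(\varrho|U|). \tag{9}$$

Let $J^0$ be the trajectory for $\kappa=0$, with $U=sU_0$. By (9), $\frac d{dt}s^{-2}=2\gamma+O(s)+O(e^{-ct})s^{-2}$. Hence
$$s^2\sim\frac1{2\gamma t},\qquad|r^0|\le\frac C{1+t},\qquad\nabla^2h^0(J_i^0)\succeq-C(1+t)^{-3/2}. \tag{10}$$

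**Arrival.** Let $Z=J-J^0$ and $F_1=F(J)-F(J^0)$. Let $F_2=O(\kappa^2)$ be the difference of the two teacher functions. Then
$$\tfrac12\tfrac d{dt}|Z|^2=-\langle F_1-F_2,DF(J)Z\rangle-\langle r^0,(DF(J)-DF(J^0))Z\rangle .$$
Since $DF(J)Z=F_1+O(|Z|^2)$, the first term is at most $C(\kappa^4+|Z|^4)$. By (10), the second is at most $C(1+t)^{-3/2}|Z|^2+C|Z|^3/(1+t)$. Gronwall's inequality and a continuity argument give
$$|Z(t)|\le C\kappa^2\sqrt{1+t}\qquad(t\le c/\kappa^2).$$

**First plateau.** Put $\hat U(\tau)=U(\tau/\kappa^2)/\kappa$. By (9) and the last bound, this family is precompact on compact subintervals of $(0,\infty)$. Every limit satisfies
$$\hat U'=-\big(\mathcal L(\hat U\hat U^T-\Sigma)\big)\hat U,\qquad\big|\hat U-U_0/\sqrt{2\gamma\tau}\big|\le C\sqrt\tau\quad(\tau\le c). \tag{11}$$
This is a gradient flow. On the ball in (11), $\mathcal L(\hat U\hat U^T-\Sigma)=U_0U_0^T/(2\tau)+O(1)$, so the Hessian is bounded below uniformly in $\tau$. The difference of two solutions tends to zero as $\tau\to0$. By Gronwall's inequality, the solution is unique.

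Uniqueness has two consequences. The solution is fixed by the reflection $b\mapsto-b$, so its range lies in $b^\perp$ and $\hat U'=\gamma(\Sigma-\hat U\hat U^T)\hat U$. Also, replacing $U_0$ by $U_0O$ replaces $\hat U$ by $\hat UO$.

The range of $e^{-\gamma\Sigma\tau}\hat U$ is constant, so $\hat U=YW$ for an invertible $W$. One finds $((WW^T)^{-1})'=2\gamma Y^TY$, with initial value zero. Together with (9), this proves (4). The limit is positive because an equilibrium is not reached in finite time.

Almost surely $V^TU_0$ is invertible. The formula for $S(\tau)$ then shows that $S(\tau)\to\Sigma$ exponentially. Hence $\hat U\to VO_0$ for some $O_0\in O(d)$, and $O_0$ is Haar distributed by equivariance. This proves Theorem 1(a).

**Second plateau.** Put $M=B+\kappa^2\mu$ and $U=\kappa\hat U$. Then $R=r/\kappa^2$ is analytic in $(\mu,\hat U,\kappa)$. For a constant vector $\mu_0$,
$$R|_{\kappa=0}=K\,D\Phi(B)(\mu-\mu_0)+\tfrac12D^2\Phi(B)[\hat U\hat U^T-\Sigma].$$
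This vanishes exactly on the compact manifold $\{\mu=\mu_0,\ \hat U=VO\}$, and its derivative is injective on the normal spaces.

In a tube around that manifold, let $VO$ be the point nearest to $\hat U$. On each normal fiber, $\ell=\epsilon/\kappa^4$ is strongly convex. Its minimizer depends analytically on $(O,\kappa)$ and is $O(\kappa)$ from the manifold. If $\nu$ is the distance to this minimizer, then
$$\ell=\kappa^2\mathcal E_\kappa(O)+q,\qquad q\asymp\nu^2,\qquad|\nabla\ell|\ge c\nu, \tag{12}$$
with $\mathcal E_\kappa(O)$ analytic in $(O,\kappa)$.

The value $\mathcal E_0$ is half the squared distance from $\partial_\kappa R$ to the range of $DR$. That range contains $\chi_1\otimes b^\perp$ and $\chi_1'\otimes\mathrm{ran}\,V$, and it is orthogonal to the summand $j=3$ of (2). Modulo those two subspaces, $\partial_\kappa R=\chi_3\otimes(\Theta(VO)-\Theta(V))$. Thus $\mathcal E_0=\mathcal E$.

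Choose $\tau_1$ large and then $\kappa$ small. At $t_1=\tau_1/\kappa^2$ we then have $\ell\le\theta$ and $|O-O_0|\le\theta$, for any given small $\theta$. By (12) the trajectory stays in the tube. The equations of motion are $\dot{\hat U}=-\kappa^2\nabla_{\hat U}\ell$ and $\dot\mu=-K^{-1}\nabla_\mu\ell$. So $\dot\ell\le-c\kappa^2\nu^2$, and
$$\int_{t_1}^\infty\nu^2\,dt\le C\theta\kappa^{-2}. \tag{13}$$

The derivative of $q$ in a direction orthogonal to a fiber is $O(\nu^2+\kappa\nu)$. Indeed, in a local trivialization such a motion changes the displacement from the minimizer at rate $O(\nu+\kappa)$. Therefore
$$\dot O=-\kappa^4\,\mathrm{grad}\,\mathcal E(O)+O(\kappa^5+\kappa^3\nu+\kappa^2\nu^2).$$
By (13) and the Cauchy–Schwarz inequality, the error integrates to $O(\kappa\sigma+\sqrt{\sigma\theta}+\theta)$ over $t_1\le t\le\sigma/\kappa^4$. Since $\theta$ is arbitrary, $O$ converges on this time scale to the gradient flow started at $O_0$.

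By (13), $q/\kappa^2$ tends to zero in $L^1(d\sigma)$ on compact subintervals of $(0,\infty)$. As $\epsilon$ is monotone and the limit is continuous, the convergence in Theorem 1(b) is pointwise. The limit is positive because $O_0$ is almost surely not a permutation.

Suppose that $O(\sigma)$ converges to a nondegenerate local minimum $O_*$. Since $\epsilon$ decreases and $\epsilon\ge\kappa^6\mathcal E_\kappa(O)$, for small $\kappa$ the true $O$ is eventually confined near $O_*$. There $\epsilon$ has exactly one critical point, a local minimum, and the trajectory converges to it. This point is the teacher if $O_*$ is a permutation, and has $\epsilon>0$ otherwise. With the two standard facts of Sec. III, this proves Theorem 1(c) and the GD part of Theorem 3(c). For $K=2$, both elements of $O(1)$ are permutations.

**Gaussian initial states.** We prove Theorem 3(b). We may assume $N\ge2K$. Every configuration, and every trajectory, lies in a space of dimension $2K$ containing the teacher. We rotate it onto a fixed copy of $\mathbb R^{2K}$, so the constants do not depend on $N$.

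We claim that, for small $\kappa>0$, the only critical points near $(B,\dots,B)$ with a positive semidefinite Hessian are the teacher and its permutations. Take a sequence of such points tending to $(B,\dots,B)$, with $\kappa\to0$. By (8), $M-B=O(\delta^2)$. Pass to a subsequence with $U/\delta\to\hat U$ and $\kappa/\delta\to k$, so that $|\hat U|+k=1$.

The rescaled errors $\epsilon/\delta^4$ converge in $C^2$. After eliminating the mean, $\hat U$ is a second-order critical point of
$$\tfrac14\langle\mathcal LH,H\rangle,\qquad H=\hat U\hat U^T-k^2\Sigma .$$
Let $a=\hat U^Tb$, and let $\hat U_\perp$ be the part of $\hat U$ in $b^\perp$. By the block form of $\mathcal L$, the number $b^T(\mathcal LH)\hat Ua$ is a positive combination of $|\hat U_\perp a|^2$ and $|a|^4$. It vanishes, so $a=0$ and $H\hat U=0$.

Thus $\hat U\hat U^T$ is the restriction of $k^2\Sigma$ to an invariant subspace. If $H\ne0$, take $v$ with $v^THv<0$ and $0\neq u\in\ker\hat U$. Then $vu^T$ is a direction of negative curvature, which is excluded. So $H=0$ and $k>0$.

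The points therefore lie in the tube, with $\nu=0$, and are second-order critical for $\mathcal E_\kappa$. Since $V$ is benign, they approach permutations. By nondegeneracy they are eventually the teacher, which proves the claim.

With probability $1-Ce^{-cN}$, the rotated initial state is within a prescribed distance of an orthonormal family orthogonal to the teacher. By Lemma 1(a) and continuity, the trajectory enters the neighborhood in the claim and stays there. It converges by Łojasiewicz's theorem, and almost surely not to a point with a negative Hessian eigenvalue. ∎

### C. Natural gradient descent

**Removing the singularity.** Choose a scale $\delta$, put $k=\kappa/\delta$, and write
$$w_i=(\beta+\delta^2\eta_i)b+\delta\zeta_i,\qquad\eta_i=\bar\eta+a\cdot e_i,\qquad\zeta_i=\bar\zeta+Ue_i\in b^\perp .$$
From here on, $U$ and $S=UU^T$ are these scaled quantities. Let $\Delta[f]$ be the sum of $f(\eta,\zeta)$ over the student minus its sum over the teacher.

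Split $r$ orthogonally into three parts: the part in $\chi_1(\beta)\otimes b^\perp$, the part in $\mathbb R\chi_0'(\beta)\oplus(\chi_2(\beta)\otimes\mathrm{Sym}^2b^\perp)$, and the rest. By (2),
$$r=\delta R_1\oplus\delta^2R_2\oplus\delta^3R_3 ,$$
with each $R_j$ analytic. Up to positive factors on their orthogonal components,
$$R_1=\Delta[\zeta]+O(\delta^2),\qquad R_2=(\Delta[\eta],\Delta[\zeta^{\otimes2}])+O(\delta^2),\qquad R_3=(\Delta[\eta\zeta],\Delta[\zeta^{\otimes3}])+O(\delta).$$
We use $\rho=R_1=K\bar\zeta+O(\delta^2)$ as a coordinate in place of $\bar\zeta$, and put $X=(\rho,\bar\eta,a,U)$.

**Lemma 3.** *Where $U$ has rank $d$, the NGD field extends analytically in $(X,\delta,k)$ to $\delta=0$. It differs from its value at $k=0$ by $O(k^2)$. At $\delta=0$ we have $\dot\rho=-\rho$, and on $\rho=0$ the following hold.*

1. *$\dot S=P_S(k^2\Sigma-S)$, where $P_S$ projects orthogonally onto the matrices $UZ^T+ZU^T$.*
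2. *Among the velocities $\dot U$ giving this $\dot S$, the flow takes the one that minimizes $|\frac d{dt}\Theta(U)+\Theta(U)-k^3\Theta(V)|$.*
3. *$\dot{\bar\eta}=-\bar\eta+k^2c_1$ and $U^T\big(\frac d{dt}(Ua)+Ua-k^3c_2\big)=0$, where $c_1,c_2$ are determined by $T$ and $V$.*

*Proof.* The velocity $p$ minimizes $\sum_j\delta^{2j}|R_j+DR_jp|^2$. Divide the directions into three types:

- type 1 changes $\rho$;
- type 2 changes $\bar\eta$, or changes $U$ with $U^T\dot U$ symmetric;
- type 3 changes $a$, or has $\dot U=U\Omega$ with $\Omega$ skew.

Now $DR_1$ vanishes on types 2 and 3, and $DR_2$ is divisible by $\delta^2$ on type 3. So the normal equations tested against type $j$ remain analytic after division by $\delta^{2j}$. At $\delta=0$ their matrix is block triangular. Its $j$th diagonal block is the Gram matrix of $DR_j$ on type $j$. These blocks are invertible; for $j=3$ this uses the immersion property from Sec. V A. This proves analyticity. The dependence on $k$ is $O(k^2)$ because $\sum v_n=0$.

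At $\delta=0$, the first two groups of equations give $\dot\rho$, $\dot{\bar\eta}$ and $\dot S$. On $\rho=0$, the unfitted part $R_2+DR_2p$ is a matrix orthogonal to all $UZ^T+ZU^T$. In the third group it is paired with a multiple of the variation of $\sum\eta_i\zeta_i\zeta_i^T$. That variation has the form $UHU^T$ with $H$ symmetric, so the pairing vanishes. What remains is the least-squares problem for $R_3$. Since $\dot a$ absorbs the effect of $\Omega$ on $Ua$, it splits as stated. ∎

**Arrival.** Let the scale move, with $\delta=e^{-t/2}$ and $k=\kappa e^{t/2}$. This adds $(\rho/2,\bar\eta,a,U/2)$ to the field. By Lemma 1(b), the trajectory $X^0$ for $\kappa=0$ has $\rho=O(\delta)$ and converges to
$$X_\infty=(0,\bar\eta_\infty,0,s_\infty U_0).$$

Consider the moving-scale field at $\delta=k=0$. It has $\dot\rho=-\rho/2$, and on $\rho=0$ both $\bar\eta$ and $S$ are constant. If $U^TU\propto I$, then $|\Theta(UO)|$ does not depend on $O$. In that case item 2 gives $\Omega=0$, so $U$ is stationary and $\dot a=a/2$. The linearization at $X_\infty$ is therefore block triangular, with eigenvalues in $\{-\frac12,0,\frac12\}$.

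Fix a large $t_0$. Then $|X-X^0|(t_0)=O(\kappa^2)$. The forcing $O(\kappa^2e^t)$ grows faster than any solution of the linearized equation. So variation of constants gives, for a large constant $\tau_0$,
$$|X(t)-X^0(t)|\le C\kappa^2e^t\qquad\big(t_0\le t\le2\ln(1/\kappa)-\tau_0\big). \tag{14}$$

Put $\tau=t-2\ln(1/\kappa)$. As $\kappa\to0$, every limit of $X$ solves the system with $\delta=0$ and $k=e^{\tau/2}$, and satisfies $X-X_\infty=O(e^\tau)$ as $\tau\to-\infty$. There is only one such solution, again because the eigenvalues are below $1$. So $X$ converges to it, and it depends continuously on the frame.

From $\tau=-\tau_0$ onward we use the fixed scale $\delta=\kappa$, $k=1$. By Lemma 3, the convergence extends to every bounded interval of $\tau$ on which the limiting $U$ has rank $d$.

**The second moment.** Let $V^TV=I$, so that $\Sigma$ is a projection. The principal angles $\theta_j$ between the ranges of $U_0$ and $V$ are almost surely below $\pi/2$. The equation for $S$ splits over the corresponding principal planes. With $\lambda_j$ the nonzero eigenvalues of $S$,
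$$\dot\lambda_j=\cos^2\theta_j-\lambda_j,\qquad\dot\theta_j=-\sin\theta_j\cos\theta_j/\lambda_j .$$
The angles decrease, so the $\lambda_j$ are bounded below. Also $\lambda_j\sin\theta_j\propto e^{-\tau}$. Hence $S$ keeps rank $d$ and tends to $\Sigma$ exponentially.

**The rotation.** The path $S(\tau)$ depends only on the range of $U_0$, which we now fix. Write $U=\tilde UO$, where $\tilde U\tilde U^T=S$ and $\tilde U^T\dot{\tilde U}$ is symmetric. We may choose $\tilde U$ so that it tends to $V$ exponentially. Item 2 is then a time-dependent equation for $O\in O(d)$.

As $\tau\to-\infty$, its field is $O(e^\tau)$ in $C^1$, because $\Omega$ vanishes when $k=0$ and $U^TU\propto I$. So $O(-\infty)\mapsto O(\tau)$ is a $C^1$ diffeomorphism. The starting point $O(-\infty)$ is Haar distributed.

As $\tau\to+\infty$, item 2 reads
$$\dot O=-\mathrm{grad}\,\mathcal E(O)+O(u),\qquad u=e^{-c\tau},$$
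in a constant multiple of the metric induced by $O\mapsto\Theta(VO)$. For large $C$, the function $\Lambda=\mathcal E+Cu^2$ satisfies $-\dot\Lambda\ge c(|\mathrm{grad}\,\mathcal E|^2+u^2)$. By Łojasiewicz's theorem applied to $(O,u)$, the rotation converges to a critical point $O_*$ of $\mathcal E$.

If $O_*$ is not a permutation, Lemma 2 makes $VO_*$ an unstable equilibrium of the autonomous equation for $U$. The linearization of the equation for $S$ is $-I$, so the unstable subspace is tangent to the fiber $\{UU^T=\Sigma\}$. The center-stable manifold is therefore transverse to the nearby fibers $\{UU^T=S\}$, and meets each in a null set. Take a countable cover of these equilibria, and pull the null sets back from integer times by the diffeomorphisms above. It follows that $O_*$ is almost surely a permutation.

By item 3, $\bar\eta$ and $a$ then converge to their teacher values. For each small $\kappa$, the teacher $X^*_\kappa$ is an equilibrium with linearization exactly $-I$, because $r=0$ there. By Lemma 3, the quadratic remainder is bounded uniformly in $\kappa$. Hence, for a fixed large $\tau_1$ and all small $\kappa$,
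$$|X-X_\kappa^*|\le Ce^{-\tau}\qquad(\tau\ge\tau_1). \tag{15}$$
This proves global existence and convergence to the teacher.

**The learning curve.** Let $\Gamma=\min_p|r+DFp|^2$. Along NGD,
$$\tfrac d{dt}\big(e^{2t}\epsilon\big)=e^{2t}\,\Gamma\ge0 ,$$
which gives the lower bound in Theorem 2. For the upper bound we estimate $\Gamma$ with trial velocities. Each has $\dot\rho=-\rho$, which cancels $R_1$ exactly.

- For $t\le t_0$, $\Gamma$ is bounded.
- On the interval in (14), take $p=(-\rho,-\bar\eta,0,-U/2)$. Since $\rho=O(\delta+k^2)$, we get $R_2+DR_2p=O(k^2+\delta^2)$. So $\Gamma\le C(\kappa^4+e^{-3t})$.
- For $-\tau_0\le\tau\le\tau_1$, $X$ is bounded, so $\Gamma\le C\kappa^4$.
- For $\tau\ge\tau_1$, take $p=X^*_\kappa-X$. By (15), $\Gamma\le C\kappa^4e^{-4\tau}$.

Since $\kappa^4e^{2t}=e^{2\tau}$, the integral $\int_0^\infty e^{2t}\Gamma\,dt$ is bounded uniformly in $\kappa$. This proves Theorem 2. ∎

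**Trapping.** Let $K=3$ and $\mathcal D<0$, and let $O_*$ be a nondegenerate local minimum with $\mathcal E(O_*)>0$. Lemma 3 and the arrival step hold for every $V$. If $U_0$ has the same range as $V$, then
$$S(\tau)=\Sigma+s_\infty^2e^{-\tau}U_0U_0^T .$$

The limiting system has an equilibrium with $U=VO_*$. Its linearization is block triangular, with $-I$ on the blocks $\rho,S,\bar\eta,a$ and minus the Hessian of $\mathcal E$ on the block $O$. So it is a hyperbolic sink. Since $O(-\infty)\mapsto O(\tau)$ is onto, some frame is attracted to it. By continuous dependence, so is an open set of frames.

The sink persists for small $\kappa$. It is a local minimum of $\epsilon$, and $\epsilon>0$ there because $R_3\ne0$. Each frame in the open set converges to it once $\kappa$ is small enough. Fatou's lemma completes the proof of Theorem 3(c). ∎

## VI. Conclusion

For strongly correlated teacher units, GD learns the second moment in time $\kappa^{-2}$. With three or more units, it needs time $\kappa^{-4}$ for the third. For equicorrelated teachers of any width, NGD removes both delays. It cannot remove the local minima that unequal correlations create, and these appear already at $K=3$.

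All results concern a low learning rate and small $\kappa$, and we have not estimated $\kappa_0$. The learning curves are proved for the balanced initial states (1). For independent Gaussian initial states we have proved only the convergence of GD. The boundary case $\mathcal D=0$ and the classification of benign shapes for $K\ge4$ remain open.
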